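# Learning Boolean Formulas from Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from *discriminative feature feedback*, a teacher corrects a wrong prediction by naming a feature that distinguishes the current example from an earlier one. The known efficient algorithms for this protocol learn concepts of depth two, such as decision trees and DNF formulas. We show that the same protocol suffices to learn *every Boolean formula*, if the teacher finds its answers by tracing through the formula. From labels alone, this task is cryptographically hard. For a formula with $s$ leaves and an adversarial stream with $k$ exceptions, our algorithm runs in polynomial time and makes $\tilde O(s^5+s^2k)$ mistakes in expectation, regardless of the depth and of the number of features. If the learner may also request follow-up comparisons, a second efficient algorithm makes only $(1+\epsilon)k+O(s/\epsilon^2)$ mistakes. Finally, we show that deterministic learners can be forced to make exponentially many mistakes in the original protocol, and that the results do not extend from formulas to circuits.

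## 1 Introduction

A person who labels an example can often say something about the reason for the label. A basic question about such feedback is whether short explanations can make a complicated concept learnable, when no single explanation reveals much of its structure.

Dasgupta et al. (2018) proposed *discriminative feature feedback* (DFF) as a model of short explanations. The learner supports each prediction with an earlier example. When the prediction is wrong, the teacher names one feature on which the two examples differ. They assumed that the domain consists of $m$ components, any two of which are separated by a single feature if their labels differ, and obtained a mistake bound of $m^2$. Dasgupta and Sabato (2020) allowed $k$ exceptions, on which the teacher may behave arbitrarily, and proved bounds that remain independent of the number of features. Sabato (2023) improved the bound to $m(m-1)+mk$. Bar Oz et al. (2025) considered general classes of teachers, characterized the optimal deterministic mistake bound by the *DFF dimension*, and computed this dimension for unions of conjunctions.

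The efficient algorithms in these works all rely on the target having depth two. They attach a conjunction to a representative example, and lengthen it with the features that the teacher provides. However, rules are often nested: a requirement can be met in several ways, each of which has requirements of its own. A nested rule of size $s$ may need a number of conjunctions exponential in $s$. Moreover, under standard cryptographic assumptions, Boolean formulas cannot be learned efficiently from labels (Kearns and Valiant, 1994), even with membership queries (Angluin and Kharitonov, 1995). Positive results for deep concepts have used a teacher who organizes the data gate by gate (Rivest and Sloan, 1994; Trimbach and Littman, 2019). In DFF, the teacher does not choose the examples and never mentions an intermediate gate.

**Our contributions.** We first define the teacher of a formula (Section 3). It walks from the root to a leaf, through gates on which the two examples disagree, and names the feature at that leaf. The component model is a special case of depth two.

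Our main result is that every such teacher can be learned from efficiently, in the original protocol and in the presence of exceptions (Theorem 5). The expected number of mistakes is $\tilde O(s^5+s^2k)$ for a formula with $s$ leaves. Formulas of polynomial size express, for instance, majority votes of decision trees and constant-depth threshold networks on Boolean inputs. The theorem holds more generally for every teacher whose answers have low rank.

Second, we consider a learner that may ask the teacher to compare a new example with several earlier ones. We give an efficient algorithm with $(1+\epsilon)k+O(s/\epsilon^2)$ expected mistakes (Theorem 10). For fixed $\epsilon$ this is optimal up to a constant factor. On a stochastic stream, the mistake rate approaches the exception rate.

Third, we identify the limits of these results (Section 4). The teacher of a circuit can be useless (Theorem 2). Deterministic learners need $2^{\Omega(s)}$ mistakes on formulas (Theorem 3), so our main result cannot be derived from the DFF dimension, even with unlimited computation. Under a cryptographic assumption, an efficient learner in the original protocol must pay a power of $s$ for each exception (Theorem 4).

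## 2 Preliminaries

Let $c^*:\mathcal X\to\{0,1\}$ be the target concept, and let $\mathcal X^+$ and $\mathcal X^-$ be its positive and negative examples. Larger label sets are treated at the end of Section 5. Let $\Phi$ be a possibly infinite set of Boolean features on $\mathcal X$, closed under negation. Evaluating a feature, and testing whether two named features are the same, take unit time. The learner is given one labeled example $x_0$. Round $t$ then proceeds as follows.

- An example $x_t$ is presented.
- The learner predicts a label, and supports it with an *explanation* $\hat x_t$, an earlier example that had this label.
- If the prediction is right, the round ends.
- Otherwise, the learner receives the label $y_t$ and a feature that distinguishes $x_t$ from $\hat x_t$.

By negating it if needed, we always take this feature to be true on the example labeled 1 and false on the example labeled 0. A *teacher* for $c^*$ is thus a map $\psi:\mathcal X^+\times\mathcal X^-\to\Phi$ such that $\psi(x,z)$ is true on $x$ and false on $z$.

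We allow exceptions, following Dasgupta and Sabato (2020) and Sabato (2023). The pair $(c^*,\psi)$ is fixed in advance. In each round, an adversary who sees the entire past chooses $x_t$, decides whether it is an *exception*, and sets its label. These choices precede the learner's random draws in that round. A non-exception has the label $c^*(x_t)$, and two non-exceptions are compared using $\psi$. An exception may have either label. Any comparison that involves an exception, including one in which it is the explanation, may be answered by an arbitrary feature that distinguishes the two examples. Repeated appearances of a point count as separate examples. The stream contains at most $k$ exceptions, and $k$ is unknown to the learner.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector.

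## 3 A feedback model for formulas

A *formula* is a rooted tree whose internal nodes are AND and OR gates of any fan-in, and whose leaves are features. Its *size* is its number of leaves. Since $\Phi$ is closed under negation, NOT gates are not needed.

Suppose that a formula computes $c^*$. For every OR gate and every example $x$ that satisfies it, fix a child that $x$ satisfies. For every AND gate and every example $z$ that falsifies it, fix a child that $z$ falsifies. These *choices* are arbitrary. One possibility is to always take the leftmost eligible child.

To compare $x\in\mathcal X^+$ with $z\in\mathcal X^-$, the teacher starts at the root. It follows the choice of $x$ at OR gates and the choice of $z$ at AND gates. Every node it visits is true on $x$ and false on $z$, and it answers with the feature at the leaf that it reaches. We call this a *formula teacher*. The walk is the communication protocol of Karchmer and Wigderson (1990).

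In the component model, each example $x$ is assigned a fixed component $G(x)$, and a feature $\phi_{ij}$ separates the positive component $G_i$ from the negative component $G_j$. This is the teacher of the formula $\bigvee_i\bigwedge_j\phi_{ij}$, of size at most $m^2/4$, in which each example chooses its own component.

Our algorithms use only one property of formula teachers. For a teacher $\psi$ and a feature $\phi$, define the matrix $A_\phi$ on $\mathcal X^+\times\mathcal X^-$ by
$$A_\phi(x,z):=\mathbb I[\psi(x,z)=\phi].$$
The *rank of the teacher* is $\sum_\phi\operatorname{rank}(A_\phi)$, with ranks taken over the reals. Such sums were used for lower bounds by Razborov (1990). Gál (2001) used them to characterize the size of span programs, a model due to Karchmer and Wigderson (1993). The following fact is standard.

**Lemma 1.** *The teacher of a formula of size $s$ has rank at most $s$.*

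*Proof.* The walk reaches a given leaf exactly when $x$ chooses the path to that leaf at every OR gate on the path, and $z$ does so at every AND gate. Hence the pairs that reach the leaf form a product set, whose indicator matrix has rank at most one. The matrix $A_\phi$ is the sum of these matrices over the leaves labeled $\phi$. ∎

## 4 Limits of feature feedback

Before presenting the algorithms, we show what cannot be expected of them. The proofs for this section are in Appendix A. The computational statements use the following assumption, which holds if the decisional Diffie–Hellman problem is hard (Naor and Reingold, 2004).

**Assumption A.** There are a constant $a$ and a keyed family of formulas $F_\kappa$, of size at most $n^a$ over the literals of $\{0,1\}^n$, with the following property. For a random key $\kappa$, no polynomial-time algorithm can distinguish, with non-negligible advantage, uniformly random points labeled by $F_\kappa$ from uniformly random points with random labels.

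The walk of Section 3 is also defined for circuits, in which a gate may have several parents. One could also let its choices depend on both examples. Either relaxation can make the feedback worthless. Call a teacher on $\{0,1\}^n$ *trivial* if it always answers with the literal of the first coordinate on which the two examples differ.

**Theorem 2.** *Let the features be the literals of $\{0,1\}^n$.*

*(a) Every circuit has an equivalent circuit, with $3n$ more gates, whose teacher with leftmost choices is trivial.*

*(b) Every formula of size $s$ has an equivalent formula of size $2n(s+1)$ in which the trivial teacher is obtained by choices that depend on both examples.*

A learner can compute the answers of the trivial teacher by itself. Thus, under Assumption A, neither relaxation admits an efficient learner with a polynomial mistake bound.

The next theorem is unconditional, and shows that the learner must be randomized.

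**Theorem 3.** *Let $\Phi$ contain all Boolean functions on $\mathcal X=\{0,1\}^n$. For every deterministic learner, there are a formula teacher of size $16n+6$ and a stream without exceptions on which the learner makes $2^n-1$ mistakes.*

Thus, the DFF dimension of formula teachers can be exponential in their size. Bar Oz et al. (2025) left the randomized analogue of their dimension to future work. Theorems 3 and 5 show that, against a teacher fixed in advance, randomization can give an exponential improvement. In online learning from labels, it gains at most a factor of two.

Lastly, the cost of an exception cannot be made constant in the original protocol.

**Theorem 4.** *Under Assumption A, there is no polynomial $p$ and polynomial-time learner whose expected number of mistakes is at most $p(s)+s^{1/5}k$ for all formula teachers of size at most $s$ and all streams with at most $k$ exceptions. This holds even if the learner is given $s$ and $k$.*

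## 5 Robust learning of formulas

In this section we present the algorithm `FormulaDFF` and prove our main result.

**Theorem 5.** *Suppose that the teacher has rank at most $s$; in particular, it may be the teacher of any formula of size at most $s$. On any stream with at most $k$ exceptions, the expected number of mistakes of `FormulaDFF` with input $s$ is*
$$O\big(s^5\log^5(2s)+k\,s^2\log^2(2s)\big).$$
*Each round takes time polynomial in $s$.*

The bound does not depend on the number of features or on the length of the stream. For the special case of the component model, the bound of Sabato (2023) is smaller.

### 5.1 Algorithm for the original protocol

The algorithm keeps a list $Z=(z_1,\ldots,z_n)$ of examples labeled 0, which serve as explanations. Suppose that $Z$ contains no exceptions. For $x\in\mathcal X^+$, define
$$a_\phi(x):=(A_\phi(x,z_j))_{j\le n},\qquad W_\phi:=\operatorname{span}\{a_\phi(x):x\in\mathcal X^+\}\subseteq\mathbb R^n.$$
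Then $\sum_\phi\dim W_\phi\le s$.

These subspaces suggest a test. If $x$ is positive, then the vectors $a_\phi(x)$ with $\phi(x)=1$ sum to $\mathbf 1$. Hence no vector $b$ with $\mathbf 1^\top b=1$ is orthogonal to all the $W_\phi$ with $\phi(x)=1$. We will see that a negative example does have such a vector, once $Z$ is rich enough.

The difficulty is that the learner never observes a whole vector $a_\phi(x)$. It sees a single coordinate, that of its explanation. The algorithm therefore chooses the explanation at random, and maintains matrices $H_\phi$ whose columns stay close to $W_\phi$. Each update increases $\sum_\phi\ln\det(I+H_\phi)$ in expectation, while changing the entries only slightly. Since the matrices are essentially confined to $s$ dimensions, this cannot continue for long.

Let $K$ be the least positive integer such that $2^K>(2K)^s$. Then $K>s$, $K\ge3$, and $K=O(s\log(2s))$. Set
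$$\eta:=\frac1{10^4K^2},\qquad \tau:=250000K^4,\qquad\text{so that}\qquad \eta\tau=25K^2,\quad \eta^2\tau=\frac1{400}.$$

---

**Algorithm 1** `FormulaDFF`

**Input:** an upper bound $s$ on the rank.

Predict 0 with explanation $x_0$ until some example has been labeled 1. Then run *epochs* indefinitely. An epoch starts with an empty list $Z$ and consists of $2K$ *phases*. A phase starts by setting $n\leftarrow|Z|$ and $H_\phi\leftarrow0\in\mathbb R^{n\times n}$ for all $\phi$. It handles each example $x_t$ as follows.

1. Define
$$Q_t(b):=\|b\|^2+\sum_{\phi:\,\phi(x_t)=1}\|H_\phi^\top b\|^2,\qquad \mu_t:=\min_{\mathbf 1^\top b=1}Q_t(b),$$
where $\mu_t=\infty$ if $n=0$.
2. **If** $\mu_t>2$:
   - Predict 1, with any example labeled 1 as the explanation.
   - If this is wrong, then with probability $1/\tau$ append $x_t$ to $Z$ and end the phase.
3. **Else:**
   - Fix a vector $b$ with $\mathbf 1^\top b=1$ and $Q_t(b)\le4$.
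   - Draw $j$ uniformly from $\{1,\ldots,n\}$, and predict 0 with explanation $z_j$.
   - If this is wrong, get the feature $\phi$ and *update* $H_\phi\leftarrow H_\phi+\eta\,e_jb^\top(I+H_\phi)$. End the phase if this is its $\tau$-th update.

---

Only nonzero matrices $H_\phi$ are stored. Examples enter $Z$ with a small probability so that few exceptions do. Sabato (2023) used this device when creating rules.

### 5.2 Mistake bound for the original protocol

We first bound the number of useful negative examples. Say that $z\in\mathcal X^-$ is *spanned* by a list $z_1,\ldots,z_n\in\mathcal X^-$ if there is a vector $b$ such that $\|b\|\le1$, $\mathbf 1^\top b=1$, and
$$A_\phi(x,z)=\sum_jb_jA_\phi(x,z_j)\qquad\text{for all }\phi\in\Phi,\ x\in\mathcal X^+.\tag{1}$$
An example spanned by a sublist is also spanned by the whole list. The next proof is a variant of the elliptical potential argument (see, e.g., Dani et al., 2008), with integrality in place of regularization.

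**Lemma 6.** *In every list $z_1,\ldots,z_K\in\mathcal X^-$, some example is spanned by its predecessors.*

*Proof.* This is immediate if $\mathcal X^+$ is empty. Otherwise, summing (1) over $\phi$ shows that the condition $\mathbf 1^\top b=1$ follows from (1).

Stack the matrices $A_\phi$, restricted to the columns $z_1,\ldots,z_K$. The result has some rank $r$ with $1\le r\le s$. Keep $r$ rows that span its row space. The remaining columns $v_1,\ldots,v_K\in\{0,1\}^r$ satisfy the same linear relations as the full columns. If the lemma fails, then every representation $v_i=\sum_{j<i}b_jv_j$ has $\|b\|>1$.

Let $J$ be the set of indices $i$ such that $v_i$ is not a linear combination of its predecessors. The matrix $\Sigma=\sum_{i\in J}v_iv_i^\top$ is a positive definite integer matrix, so $\det\Sigma\ge1$. Add the other $K-r$ terms $v_iv_i^\top$ to $\Sigma$ in increasing order of $i$. Each addition multiplies the determinant by $1+v_i^\top\Sigma^{-1}v_i$.

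The quantity $v_i^\top\Sigma^{-1}v_i$ is the least $\|b\|^2$ among representations of $v_i$ by the vectors already in $\Sigma$. Such a representation uses no index $j>i$. Indeed, the largest such index would belong to $J$, and yet $v_j$ would be a combination of its predecessors. Hence each addition at least doubles the determinant.

At the end, the diagonal entries of $\Sigma$ are at most $K$, so Hadamard's inequality gives $2^{K-r}\le K^r$. Thus $2^K\le(2K)^s$, contrary to the definition of $K$. ∎

Next, we analyze a phase that starts with no exceptions in $Z$. Let $\Pi_\phi$ be the orthogonal projection onto $W_\phi^\perp$. We track the deviation of the matrices from their subspaces, and a potential:
$$E:=(\Pi_\phi H_\phi)_{\phi},\qquad D:=\sum_\phi\big(\ln\det(I+H_\phi)-\operatorname{tr}(\Pi_\phi H_\phi)\big).$$
Write $\|E\|^2:=\sum_\phi\|\Pi_\phi H_\phi\|_F^2$. Both $E$ and $D$ are zero when the phase starts.

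In a round that reaches step 3, let $h_\phi:=(I+H_\phi)^\top b$. If $\phi(x_t)=1$, then $\|h_\phi\|^2\le2Q_t(b)\le8$. The feature provided in an update is true on $x_t$, even if $x_t$ is an exception. Therefore,
$$\text{each update adds }\eta\,e_jh_\phi^\top\text{ to a single matrix }H_\phi,\text{ where }\|h_\phi\|\le3.\tag{2}$$
Equivalently, the update multiplies $I+H_\phi$ on the left by $I+\eta e_jb^\top$. It thus multiplies $\det(I+H_\phi)$ by $1+\eta b_j$. This factor is positive because $\|b\|\le2$, so $D$ is well defined.

**Lemma 7.** *Condition on the history up to the start of a phase in which $Z$ contains no exceptions. With probability at least $3/4$, the following holds throughout the phase. If $u$ updates have been made, $e$ of them on exceptions, then*
$$\|E\|\le\frac12+3\eta e\qquad\text{and}\qquad D\ge\frac{\eta u}{4K}-1-8\eta e.$$

*Proof.* By (2), an update changes $E$ by at most $3\eta$ in norm, and changes the trace term of $D$ by at most $3\eta$. Since $|\ln(1+\eta b_j)|\le4\eta$, it changes $D$ by at most $7\eta$.

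Consider an update on a non-exception $x_t$. The fact that this update takes place, and the vectors $b$ and $h_\phi$, are determined before $j$ is drawn. The feature provided is $\psi(x_t,z_j)$. Hence, over the draw of $j$, the expected increment of $H_\phi$ is
$$\frac\eta n\sum_jA_\phi(x_t,z_j)\,e_jh_\phi^\top=\frac\eta n\,a_\phi(x_t)h_\phi^\top.$$
Since $\Pi_\phi a_\phi(x_t)=0$, the increments of $E$ and of the trace term have mean zero. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and $n\le2K$, the expected increment of $D$ is
$$\frac1n\sum_j\ln(1+\eta b_j)\ge\frac{\eta-4\eta^2}n\ge\frac\eta{4K}.$$

Let $M$ be the running sum of the increments of $E$ over updates on non-exceptions. Let $M'$ be the corresponding sum for $D$, with the conditional mean subtracted from each increment. Both are martingales with at most $\tau$ nonzero increments. Their final second moments are at most $9\eta^2\tau$ and $49\eta^2\tau$. By Doob's maximal inequality,
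$$\mathbb P\big[\max\|M\|>\tfrac12\big]+\mathbb P\big[\max|M'|>1\big]\le(36+49)\,\eta^2\tau<\tfrac14.$$
Outside these two events, $\|E\|\le\frac12+3\eta e$ and $D\ge\frac{\eta(u-e)}{4K}-1-7\eta e$. The claim follows. ∎

Call a phase *good* if it starts with no exceptions in $Z$, the event of Lemma 7 holds, and at most $1/(6\eta)$ of its updates are on exceptions. Throughout a good phase, $\|E\|\le1$. We now show that a good phase can only end by extending $Z$.

**Lemma 8.** *A good phase makes fewer than $\tau$ updates.*

*Proof.* Suppose that it makes $\tau$ updates. By Lemma 7, at that point $D\ge\frac{25}4K-\frac73$.

For an upper bound, fix $\phi$, and extend an orthonormal basis of $W_\phi$ to an orthonormal basis $w_1,\ldots,w_n$ of $\mathbb R^n$. By Hadamard's inequality,
$$\ln\det(I+H_\phi)\le\sum_i\ln\|w_i+H_\phi^\top w_i\|.$$
By (2), each term with $w_i\in W_\phi$ is at most $\ln(1+3\eta\tau)\le\ln(25(2K)^2)$. Each other term equals
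$$\tfrac12\ln\big(1+2w_i^\top H_\phi w_i+\|H_\phi^\top w_i\|^2\big)\le w_i^\top H_\phi w_i+\tfrac12\|H_\phi^\top w_i\|^2.$$
These other terms therefore sum to at most $\operatorname{tr}(\Pi_\phi H_\phi)+\frac12\|\Pi_\phi H_\phi\|_F^2$. Summing over $\phi$, and using $s<K$ and $s\ln(2K)<K\ln2$, we get
$$D\le s\ln(25(2K)^2)+\tfrac12\|E\|^2\le K\ln100+\tfrac12<5K+\tfrac12.$$
Since $K\ge3$, the two bounds on $D$ are incompatible. ∎

The next lemma shows that extending $Z$ makes progress.

**Lemma 9.** *In a good phase, the algorithm is correct on every negative non-exception that is spanned by $Z$.*

*Proof.* Let $x_t$ be such an example, and let $b$ be as in (1). If $\phi(x_t)=1$, then $A_\phi(x,x_t)=0$ for all $x\in\mathcal X^+$, because $\psi(x,x_t)$ is false on $x_t$. By (1), $b$ is then orthogonal to $W_\phi$, so $H_\phi^\top b=(\Pi_\phi H_\phi)^\top b$. Hence $Q_t(b)\le\|b\|^2(1+\|E\|^2)\le2$, and the algorithm predicts 0. ∎

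*Proof of Theorem 5.* Fix any finite number of rounds, and let $R$ be the number of phases started in them. Every completed phase is of at least one of the following four types.

- *At its end, $Z$ contains an exception.* The expected number of exceptions ever appended to $Z$ is at most $k/\tau$, and each affects at most $2K$ phases. The expected number of these phases is thus at most $2Kk/\tau$.
- *It starts with no exceptions in $Z$, and the event of Lemma 7 fails.* The expected number of these phases is at most $\mathbb E[R]/4$.
- *More than $1/(6\eta)$ of its updates are on exceptions.* There are at most $6\eta k$ such phases.
- *It is good and appends no exception.* By Lemmas 8 and 9, it ends by appending a negative example that is not spanned by $Z$. By Lemma 6, an epoch has at most $K-1$ such phases. There are at most $R/(2K)+1$ epochs, and so at most $R/2+K-1$ such phases.

At most one phase is incomplete. Therefore $\mathbb E[R]\le\frac34\mathbb E[R]+K+6\eta k+2Kk/\tau$, which gives
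$$\mathbb E[R]\le4K+24\eta k+8Kk/\tau.$$
Each phase makes at most $\tau$ mistakes in step 3. Each mistake in step 2 ends the phase with probability $1/\tau$, so the expected number of these mistakes is at most $\tau\mathbb E[R]$. At most one mistake precedes the first epoch. The expected total is thus at most
$$1+2\tau\mathbb E[R]\le1+8K\tau+(48\eta\tau+16K)k=O(K^5+K^2k).$$

It remains to bound the running time. At most $\tau$ matrices are nonzero, and each has order less than $2K$. We have $Q_t(b)=b^\top Vb$, where by (2) the eigenvalues of $V$ lie in $[1,1+(3\eta\tau)^2]$. The minimizer in step 1 is $V^{-1}\mathbf 1/(\mathbf 1^\top V^{-1}\mathbf 1)$. To obtain $b$ in step 3, round all but one coordinate of the minimizer to $O(\log K)$ bits, and set the last coordinate so that the sum is 1. This changes $\sqrt{Q_t}$ by at most $1/2$, so $Q_t(b)\le4$. All matrix entries are then rationals with $O(\tau\log K)$ bits, and each round takes time polynomial in $s$. ∎

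**More than two labels.** Suppose that there are $L$ labels, and that for each label $y$, the teacher for "$y$ against the rest" has rank at most $s$. Run one copy of `FormulaDFF` for each label seen so far. If some copy predicts 1, predict its label, and report the round to that copy if this is wrong. Otherwise, pick a copy uniformly at random, use its explanation $z_j$, and predict the label of $z_j$. Report the round to this copy if the true label is its own. In that case the prediction was wrong, so the feature that the copy needs is provided.

Apart from first appearances of labels, every mistake is of the first kind, and is then a mistake of a copy, or occurs in a round of the second kind. Each round of the second kind is reported as a mistake of a copy with probability at least $1/L$. Whether a round is reported does not depend on the copy's own draws in that round. Hence Theorem 5 applies to each copy, and the overall bound grows by a factor of $O(L^2)$.

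## 6 Robust learning with follow-up comparisons

By Theorem 4, the original protocol does not allow an efficient learner to pay a constant for each exception. We now let the learner, once it knows the label of $x_t$, ask for *follow-up comparisons* between $x_t$ and earlier examples with the other label. These are answered as in Section 2. We give an algorithm, `FollowUpDFF`, with the following guarantee.

**Theorem 10.** *Let $\epsilon\in(0,1]$. Suppose that the teacher has rank at most $s$ and that the stream has at most $k$ exceptions. Then `FollowUpDFF`, given only $\epsilon$, makes at most*
$$(1+\epsilon)k+O(s/\epsilon^2)$$
*mistakes in expectation. Its time per round and its total number of comparisons are polynomial in $s$, $k$ and $1/\epsilon$.*

No learner can have a bound below $\max(s,k)/2$. To see this, present either $k$ exceptions with random labels, or the $s$ unit vectors of $\{0,1\}^s$ labeled by a random disjunction.

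Suppose that the stream consists of $T\ge s$ i.i.d. examples with exception rate $\beta$. Taking $\epsilon=(s/T)^{1/3}$ gives an expected mistake rate of at most $\beta+O((s/T)^{1/3})$.

### 6.1 Algorithm for follow-up comparisons

The algorithm stores a set $P$ of examples labeled 1, a set $N$ of examples labeled 0, and the teacher's answers on all of $P\times N$. Let $B_\phi$ be the $P\times N$ matrix that indicates where the answer was $\phi$.

A set $S\subseteq P\cup N$ represents a guess as to which stored examples should be positive. It *trusts* the examples whose labels agree with the guess, namely $X=P\cap S$ and $Y=N\setminus S$. Let $B_\phi^S$ be the submatrix of $B_\phi$ on $X\times Y$. Let $C^S$ be obtained by stacking all the matrices $B_\phi^S$ and one all-ones row. Define
$$\rho(S):=\operatorname{rank}(C^S)+\sum_\phi\operatorname{rank}(B_\phi^S).$$
Define a classifier by setting $g_S(x)=0$ if there is a *witness* $b\in\mathbb R^Y$ such that
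$$\mathbf 1^\top b=1\qquad\text{and}\qquad B_\phi^Sb=0\ \text{ for all }\phi\text{ with }\phi(x)=1,$$
and $g_S(x)=1$ otherwise. This is a span program, built from the trusted answers in the manner of Gál (2001). As in the learning of multiplicity automata (Beimel et al., 2000), each of its mistakes increases a rank.

To handle exceptions, the algorithm trades the rank against the number of distrusted examples. It does so at $r$ slightly different prices, in the spirit of following a perturbed leader (Kalai and Vempala, 2005). Let $r:=\lceil8/\epsilon\rceil$ and $\lambda:=2r^2+1$. For each *level* $i\in\{1,\ldots,r\}$, define the cost
$$f_i(S):=\lambda\rho(S)+\Big(1+\frac i{r^2}\Big)|P\setminus S|+\Big(1-\frac i{r^2}\Big)|N\cap S|.$$

---

**Algorithm 2** `FollowUpDFF`

**Input:** $\epsilon\in(0,1]$.

Predict the label of $x_0$ until both labels have been seen. Set $P,N\leftarrow\emptyset$. Handle each further example $x_t$ as follows.

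1. For each level $i$, compute a minimizer $S_i$ of $f_i$. The *vote* of level $i$ is $g_{S_i}(x_t)$.
2. Let $v$ be the number of levels that vote 1. Predict 1 with probability $(v-1)/(r-2)$, truncated to $[0,1]$, and predict 0 otherwise. Use any explanation with the predicted label.
3. If at least two votes differ from $y_t$, store $x_t$, and request its comparisons with all stored examples that have the other label.

---

### 6.2 Mistake bound for follow-up comparisons

We begin with the properties of $\rho$ and $g_S$. The first is a classical property of ranks of submatrices (Schrijver, 1979).

**Lemma 11.**

*(a) The function $\rho$ is submodular. Hence so is each $f_i$.*

*(b) If $S\subseteq S'$, then $g_S\le g_{S'}$.*

*(c) If $S$ trusts every example that $S'$ trusts, then $\rho(S')\le\rho(S)$. If in addition $\rho(S')=\rho(S)$, then $g_{S'}=g_S$.*

*(d) Suppose that a new example $x$ has label $y\ne g_S(x)$. Storing $x$ and adding it to the examples trusted by $S$ increases $\rho$ by at least 1.*

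*Proof.* (a) The rank of $B_\phi^S$ equals
$$\dim\operatorname{span}\big(\{\text{rows of }B_\phi\text{ indexed by }P\cap S\}\cup\{e_z:z\in N\cap S\}\big)-|N\cap S|.$$
The dimension of a sum of subspaces is a submodular function of the set of subspaces, and $|N\cap S|$ is additive. The same argument applies to $C^S$. There, each element of $P$ contributes several rows, and $\mathbf 1$ is always included.

(b) Passing from $S'$ to $S$ removes rows and adds columns. A witness for $S'$, padded with zeros, is therefore a witness for $S$.

(c) No term of $\rho$ increases when rows or columns are removed. Suppose that $\rho(S')=\rho(S)$, and pass from $S$ to $S'$ by first removing rows and then removing columns. Every term of $\rho$ is unchanged in both steps. The first step thus preserves the kernel of each $B_\phi^S$, and with it the set of witnesses. The second step preserves the column space of the stacked matrix. The existence of a witness depends only on this column space.

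(d) Suppose that $y=1$, and let $b$ be a witness for $g_S(x)=0$. The new rows of the matrices $B_\phi^S$ with $\phi(x)=1$ sum to $\mathbf 1$. Hence one of them is not orthogonal to $b$. All the old rows of that matrix are orthogonal to $b$, so its rank increases.

Suppose that $y=0$. The new column of $C^S$ is 1 in the all-ones row, and is 0 in the rows of every $B_\phi^S$ with $\phi(x)=1$. If it were a combination of the old columns, the coefficients would be a witness for $g_S(x)=0$. Since $g_S(x)=1$, the rank of $C^S$ increases. ∎

Next, we show that a cheap and small change to a minimizer does not change its classifier.

**Lemma 12.** *If $|U\triangle S_j|\le r^2$ and $f_j(U)<f_j(S_j)+1$, then $g_U=g_{S_j}$.*

*Proof.* Let $U'$ be the set that trusts exactly the examples trusted by both $U$ and $S_j$. Then $|U'\triangle S_j|\le r^2$. Passing from $S_j$ to either $U$ or $U'$ changes the last two terms of $f_j$ by at most $2r^2=\lambda-1$ in total.

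If $\rho(U')<\rho(S_j)$, then $f_j(U')<f_j(S_j)$, which is impossible. If $\rho(U)>\rho(S_j)$, then $f_j(U)\ge f_j(S_j)+1$, contrary to the assumption. Together with Lemma 11(c), this gives
$$\rho(S_j)\le\rho(U')\le\rho(U)\le\rho(S_j).$$
By Lemma 11(c) again, $g_U=g_{U'}=g_{S_j}$. ∎

Call level $i$ *fragile* for an example $x$ if some set $S$ has $g_S(x)\ne g_{S_i}(x)$ and $f_i(S)<f_i(S_i)+1$. The next proof uses the exchange argument of parametric submodular minimization (Topkis, 1978).

**Lemma 13.** *Among the levels that cast a given vote on $x$, at most one is fragile.*

*Proof.* For any two levels $i,j$ and any set $U$,
$$f_j(U)-f_i(U)=\frac{j-i}{r^2}\,(|P|-|U|).\tag{3}$$
Suppose that levels $i<j$ both vote 0, and that a set $S$ shows that $i$ is fragile. Let $U:=S\cup S_j$. By the minimality of $S_j$, by (3), by submodularity, and by the choice of $S$,
$$
\begin{aligned}
0\le f_j(U)-f_j(S_j)&\le f_i(U)-f_i(S_j)-|U\triangle S_j|/r^2\\
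&\le f_i(S)-f_i(S\cap S_j)-|U\triangle S_j|/r^2\\
&<1-|U\triangle S_j|/r^2.
\end{aligned}
$$
Both conditions of Lemma 12 hold, so $g_U(x)=0$. But Lemma 11(b) gives $g_U(x)\ge g_S(x)=1$, a contradiction. Thus, among the levels that vote 0, only the highest can be fragile.

Now suppose that levels $i>j$ both vote 1, and that $S$ shows that $i$ is fragile. Let $U:=S\cap S_j$. The same inequalities hold, with $S\cup S_j$ in the second line. Hence $g_U(x)=1$, whereas $g_U(x)\le g_S(x)=0$. Thus, among the levels that vote 1, only the lowest can be fragile. ∎

*Proof of Theorem 10.* We use the potential $\Psi:=\sum_i\min f_i$, which starts at zero. Let $w_t$ be the number of votes that differ from $y_t$. For either value of $y_t$, the probability of a mistake in round $t$ is $(w_t-1)/(r-2)$, truncated to $[0,1]$. In particular, it is zero unless $x_t$ is stored.

Suppose that $x_t$ is stored. Every subset of the new stored examples restricts to a subset $S$ of the old ones, and its cost is at least the old cost $f_i(S)$. Hence no minimum decreases.

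Now let $i$ be a level that voted wrongly and was not fragile. If $g_S(x_t)=y_t$, then the old cost of $S$ already exceeded the old minimum by at least 1. If $g_S(x_t)\ne y_t$, then trusting $x_t$ adds at least $\lambda$ to the cost, by Lemma 11(d), and distrusting it adds at least $1-1/r$. So $\min f_i$ increases by at least $1-1/r$. By Lemma 13, there are at least $w_t-1$ such levels. Thus $\Psi$ increases by at least $(w_t-1)(1-1/r)$.

On the other hand, consider the set that trusts exactly the stored non-exceptions. Its matrices $B_\phi^S$ are submatrices of the $A_\phi$, possibly with repeated rows and columns. Hence its value of $\rho$ is at most $2s+1$, and at all times
$$\Psi\le r\lambda(2s+1)+(r+1)k.$$
It follows that the mistake probabilities in step 2 sum to at most
$$\frac{r(r+1)}{(r-1)(r-2)}\,\big(k+\lambda(2s+1)\big).$$
For $r\ge8$, the leading fraction is at most $1+8/r\le1+\epsilon$. Since $\lambda=O(1/\epsilon^2)$, and at most one mistake is made before both labels are seen, the mistake bound follows.

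Each stored example increases $\Psi$ by at least $1-1/r$, so only $O(k/\epsilon+s/\epsilon^3)$ examples are ever stored. The number of comparisons is at most the square of this. The functions $f_i$ and $g_S$ are evaluated by Gaussian elimination. A rational-valued submodular function can be minimized in polynomial time from an evaluation oracle (Grötschel et al., 1981), so step 1 is efficient by Lemma 11(a). ∎

## 7 Conclusion

One distinguishing feature per mistake is enough to learn Boolean formulas of any depth, efficiently and in the presence of exceptions. What makes this possible is the low rank of the teacher's answers, and the algorithms never need to reconstruct the formula. The exponents in Theorem 5 are probably not optimal. Without exceptions, the best mistake bound in the original protocol lies between $\Omega(s)$ and $\tilde O(s^5)$. Under Assumption A, the cost of an exception for efficient learners lies between $s^{1/5}$ and $\tilde O(s^2)$. It is also open whether a learner can efficiently output a small formula, which would be easier to interpret than the linear-algebraic classifiers used here.

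## A Deferred Proofs

*Proof of Theorem 2.* For (a), let $\ell_i$ be the positive literal of coordinate $i$, and let $C_{n+1}$ be the given circuit. For $i=n,\ldots,1$, define
$$C_i:=(\ell_i\wedge C_{i+1})\vee(\neg\ell_i\wedge C_{i+1}),$$
where both AND gates share one copy of $C_{i+1}$. All the $C_i$ compute the same function. At $C_i$, the positive example selects the AND gate whose literal it satisfies. With leftmost choices, the negative example then selects this literal if the two examples differ in coordinate $i$, and selects $C_{i+1}$ otherwise. Thus, the teacher of $C_1$ is trivial.

For (b), replace the formula $F$ by $\bigvee_\ell(\ell\wedge F)$, where $\ell$ ranges over all $2n$ literals. Given $(x,z)$, let $\ell$ be the answer of the trivial teacher. Both $\ell\wedge F$ and $\ell$ are true on $x$ and false on $z$, so the walk may proceed to this leaf. ∎

*Proof of Theorem 3.* Present all the points of $\{0,1\}^n$ in any order. Label the first point $x_0$ by 1, and let $\ell_{x_0}$ be a literal that it satisfies. Give each later point $x$ the label opposite to the learner's prediction. Denote the learner's explanation by $\pi(x)$, and answer with a literal $\ell_x$ that is true on $x$ and false on $\pi(x)$. In our orientation, the feature is $\ell_x$ if $x$ is positive and $\neg\ell_x$ otherwise.

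The learner makes $2^n-1$ mistakes. Since it is deterministic, it suffices to find a formula teacher that produces this transcript.

The map $\pi$ defines a tree rooted at $x_0$, in which the positive points are those of even depth. Let $\delta_a$ be the feature indicating that the depth is $a$ modulo 4. For a literal $\ell$, let $\sigma_\ell^+$ and $\sigma_\ell^-$ indicate, respectively, the positive and the negative points $x$ with $\ell_x=\ell$. Each of the formulas
$$F^+:=\bigvee_\ell(\ell\wedge\sigma_\ell^+),\qquad F^-:=\bigwedge_\ell(\neg\ell\vee\neg\sigma_\ell^-)$$
has size $4n$ and computes the labels. Use leftmost choices throughout. If $z=\pi(x)$, then the walk on $(x,z)$ in $F^+$ ends at $\ell_x$. If $x=\pi(z)$, then the walk in $F^-$ ends at $\neg\ell_z$.

For $a\in\{0,2\}$ and $b\in\{1,3\}$, let $F_{ab}:=F^+$ if $a\equiv b+1\pmod4$, and $F_{ab}:=F^-$ otherwise. Define
$$F:=\bigvee_{a\in\{0,2\}}\Big[\Big(\bigwedge_{b\in\{1,3\}}(F_{ab}\vee\neg\delta_b)\Big)\wedge\delta_a\Big].$$
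This formula computes the labels and has size $16n+6$. If $x$ and $z$ have depths $a$ and $b$ modulo 4, then the walk on $(x,z)$ enters $F_{ab}$. This is $F^+$ when $z=\pi(x)$, and $F^-$ when $x=\pi(z)$. Hence the teacher of $F$ gives all the answers in the transcript. ∎

*Proof of Theorem 4.* We construct a teacher that rarely gives an informative answer, and use exceptions to conceal the informative answers. All labels will be correct, so the exceptions deviate only in their features.

Let $F_\kappa$ be as in Assumption A, and let $q$ be a prime between $n^{a+11}$ and $2n^{a+11}$. View $x\in\{0,1\}^n$ as the coefficient vector of a polynomial over $\mathbb F_q$, and write $x(i)$ for its value at $i$. Distinct points agree on fewer than $n$ values of $i$. Let $\chi_{i,c}$ be the feature "$x(i)=c$", and define
$$F:=\bigvee_{i,c\in\mathbb F_q}\Big(\chi_{i,c}\wedge\bigwedge_{i',c'\in\mathbb F_q}(\neg\chi_{i',c'}\vee F_\kappa)\Big).$$
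This formula is equivalent to $F_\kappa$, and its size is at most $s:=3q^4n^a$.

Give each point $x$ an independent uniform *tag* $i_x\in\mathbb F_q$. A positive point $x$ chooses $(i_x,x(i_x))$ at the root. A negative point $z$ chooses $(i_z,z(i_z))$ at each inner AND gate indexed by $(i',c')$. All other choices are leftmost. The answer on $(x,z)$ is then:

- $\chi_{i_x,x(i_x)}$, if $x(i_x)\ne z(i_x)$;
- otherwise $\neg\chi_{i_z,z(i_z)}$, if $x(i_z)\ne z(i_z)$;
- otherwise, the literal reached by the walk in $F_\kappa$.

Only the last case depends on $\kappa$ beyond the labels.

The stream consists of $x_0$ and $T$ further points, all distinct and otherwise uniformly random, labeled by $F_\kappa$. Each of the $T$ points is independently an exception with probability $\beta:=n^2/q$. If the learner predicts correctly, the example keeps its tag.

Consider a round with a mistake. Let $\Gamma$ be the set of tags for $x_t$ that would lead to the last case, so that $|\Gamma|<n$. Of $x_t$ and $\hat x_t$, one is positive and one is negative. Let $\Delta$ be the set of literals that are true on the former and false on the latter, so that $|\Delta|\le n$. Let $\ell^*\in\Delta$ be the literal reached by the walk in $F_\kappa$.

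A non-exception is answered by the teacher. An exception receives a new tag, as follows. Each pair $(i,\ell)\in\Gamma\times(\Delta\setminus\{\ell^*\})$ is selected with probability $(1-\beta)/n^2$, in which case the tag is $i$ and the answer is $\ell$. With the remaining probability, the tag is uniform outside $\Gamma$, and the answer is given by the walk. When an exception is later used as an explanation, the walk uses its current tag.

Average over whether $x_t$ is an exception. Every pair in $\Gamma\times\Delta$ then occurs as the tag and the answer with probability exactly $(1-\beta)/q$. Otherwise, the tag is uniform outside $\Gamma$, and the answer is determined by the two labeled points and their tags. This distribution does not involve $\ell^*$. Hence the whole interaction can be simulated in polynomial time from the labeled points alone, up to negligible sampling error.

Suppose that a learner as in the theorem exists. We may assume that $p(s)\ge1$. Take $T:=\lceil20p(s)\rceil$ and $k:=\lfloor10\beta T\rfloor$. By Markov's inequality, there are more than $k$ exceptions with probability at most $1/10$. Apply the assumed bound to the stream stopped just before exception number $k+1$. Since $s^{1/5}\beta\le(3/n)^{1/5}$, the expected number of mistakes on the full stream is at most
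$$p(s)+s^{1/5}k+T/10\le T/4$$
for large $n$.

If the simulation is instead run on random labels, with the learner's time bound enforced, then the expected number of mistakes is $T/2$. Reporting whether the learner erred in a uniformly random round thus distinguishes the two cases with advantage at least $1/4$. As $T$ is polynomial in $n$, independent uniform points are distinct except with negligible probability. This contradicts Assumption A. ∎
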